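# Control Invariance of Symmetric H-Polytopes is Hard to Verify within a Factor $n^{1/2-\varepsilon}$, Unless W[1] Has Randomized FPT Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal exponent for approximating, in polynomial time, the contraction factor of a centrally symmetric H-polytope under a discrete-time linear system with $n$ states and symmetric H-polytopic input constraints. The classical linear program over linear feedback laws loses a factor of at most $\sqrt n$. We prove that no polynomial-time algorithm achieves $n^{1/2-\varepsilon}$ for any $\varepsilon>0$, unless $k$-Clique has a randomized fixed-parameter algorithm. The lower bound holds for a controllable delay system with fewer inputs than states and for polytopes with quasi-polynomially many facets. It also applies to estimating the size of maximal control invariant sets.

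*Keywords:* Linear Systems, Control Invariance, Hardness of Approximation

## 1. Introduction

Control invariant sets certify that a constrained system can be operated safely for all time [2]. For a polytope given by its vertices, invariance can be checked by linear programming [3]. For a polytope given by inequalities, Villanueva and Houska [1] recently proved that the problem is coNP-complete, using the containment problem of Freund and Orlin [4].

Their theorem concerns exact verification, whereas designers are usually willing to pay a margin. A common approach is to search for a linear feedback that renders the set invariant. This is a linear program [2, 5], but it may reject a set that a nonlinear feedback keeps invariant. We therefore ask how large a margin efficient verification requires, and whether a more sophisticated test can do substantially better than linear feedback.

Existing results do not answer this question. Sadraddini and Tedrake [6] give linear sufficient conditions for polytope containment. Square-root guarantees are known for zonotope containment [7] and for affine policies in a class of two-stage robust programs [8], where the bound is tight for such policies. Eisenbrand et al. [9] obtain optimal factors for containment in a body given by a membership oracle, but oracle lower bounds do not constrain an algorithm that can read the inequalities. For the related problem of computing norms of explicit matrices, the hardness factors in [10] have the form $2^{(\log n)^{1-\varepsilon}}$, which grows more slowly than every power of $n$.

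### Contribution

For centrally symmetric data, we show that linear feedback has the optimal approximation exponent $1/2$, provided that $k$-Clique has no randomized fixed-parameter algorithm; see Theorem 3. Under this assumption, a polytope that can be contracted by the factor $n^{-1/2+\varepsilon}$ in one step cannot be efficiently distinguished from one that is not invariant at all. The hard instances have fewer inputs than states and quasi-polynomially many facets. Corollary 1 gives the same gap for maximal control invariant sets.

The upper bound is a short consequence of the Kadec–Snobar theorem. The new result is the lower bound. Its proof uses neither the PCP theorem nor the Exponential Time Hypothesis, whose recently announced refutation is discussed in [11]. It draws on two ideas from elsewhere: creating gaps for clique problems by encoding vertices [12, 13], and reducing sampling error with signed weights [14, 15].

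## 2. Preliminaries

We write $[r]=\{1,\dots,r\}$, and logarithms have base 2. Vector norms without a subscript are Euclidean. The convex hull of $T\cup(-T)$ is denoted by $\operatorname{aconv}T$.

### 2.1 Complexity Classes

The $k$-Clique problem asks whether a graph has $k$ pairwise adjacent vertices. It is complete for the parameterized class W[1] [16]. We use the randomized form of the conjecture $\mathrm{FPT}\ne\mathrm{W}[1]$.

**Assumption 1.** There is no computable function $f$ for which a bounded-error randomized algorithm decides $k$-Clique on $N$-vertex graphs in time $f(k)N^{O(1)}$.

All input data are rational. Polynomial time refers to their total encoding length.

### 2.2 Polytope Representations

A *symmetric H-polytope* is a set $\{x : \|Hx\|_\infty\le1\}$, where $H$ has full column rank. Such a polytope is the unit ball of a norm, and so is each of its coordinate projections. We need two known results on norms.

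**Theorem 1 (Kadec and Snobar [17]).** *Every $r$-dimensional subspace of a normed space is the range of a linear projection of norm at most $\sqrt r$.*

**Theorem 2 (Liaw, Mehrabian, Plan and Vershynin [18]).** *Let $T$ consist of at most $r$ vectors of norm at most one, where $r\ge2$. Let $\Gamma$ have $d$ rows and independent, uniformly random entries $\pm d^{-1/2}$. Then, for an absolute constant $C$,*
$$
\mathbb E\sup_{z\in\operatorname{aconv}T}\big|\,\|\Gamma z\|-\|z\|\,\big|\ \le\ C\sqrt{(\log r)/d}.
$$

This is their matrix deviation inequality, combined with the bound $O(\sqrt{\log r})$ on the Gaussian complexity of $\operatorname{aconv}T$. If the supremum is at most $\delta\le1$, then polarization gives
$$
|\langle\Gamma z,\Gamma z'\rangle-\langle z,z'\rangle|\le6\delta\qquad\text{for all }z,z'\in T. \tag{1}
$$

### 2.3 Control Invariance

Consider the system $x^+=Ax+Bu$ with the symmetric H-polytopes
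$$
X=\{x\in\mathbb R^n:\|Hx\|_\infty\le1\},\qquad \mathbb U=\{u\in\mathbb R^m:\|Gu\|_\infty\le1\}.
$$

**Definition 1.** The *contraction factor* of $X$ is
$$
\lambda^\star=\min\{\lambda\ge0 \;:\; \forall x\in X\ \exists u\in\lambda\mathbb U,\ \ Ax+Bu\in\lambda X\}.
$$

Thus $X$ is control invariant exactly when $\lambda^\star\le1$. Restricting the inputs to $u=Kx$ gives a number $\lambda_{\rm lin}\ge\lambda^\star$. By linear programming duality, $\lambda_{\rm lin}$ is the least $\lambda$ for which
$$
H(A+BK)=\Theta_1H,\qquad GK=\Theta_2H
$$
has a solution in which all rows of $\Theta_1$ and $\Theta_2$ have 1-norm at most $\lambda$. Hence $\lambda_{\rm lin}$ can be computed in polynomial time.

## 3. Approximate Verification of Control Invariance

The hard instances use the controllable system
$$
p^+=u_1,\qquad v^+=p,\qquad \xi^+=u_2, \tag{2}
$$
with $p,v,\xi,u_1,u_2\in\mathbb R^d$. It has $n=3d$ states and $m=2d$ inputs.

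**Theorem 3.** *Let $X$ and $\mathbb U$ be symmetric H-polytopes.*

1. *Every instance satisfies $\lambda^\star\le\lambda_{\rm lin}\le\min\{\sqrt n,\,1+\sqrt m\}\,\lambda^\star$.*
2. *Let $0<\varepsilon<1/2$, and let Assumption 1 hold. Then no bounded-error randomized polynomial-time algorithm distinguishes*
$$
\lambda^\star\le n^{-1/2+\varepsilon}\qquad\text{from}\qquad\lambda^\star>1 .
$$
*This remains true for System (2), with $\mathbb U=[-1,1]^m$ and with at most $2^{(\log n)^3}$ rows in $H$.*

Section 3.1 proves the first part. Sections 3.2–3.5 prove the second by a reduction from $k$-Clique.

The reduction works with the Farkas multipliers that could refute invariance. If the graph has no clique, every such multiplier produces, up to a small error, a short combination of vectors from an explicit list. We call these vectors *decoys* and neutralize each one by an inequality of $X$. If the graph has a clique, a signed sampling scheme supplies a state that satisfies all these inequalities and still has no admissible successor.

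### 3.1 Linear Feedback

Let $Y$ be $\mathbb R^n$ with unit ball $X+B\mathbb U$. Then $\lambda^\star$ is the norm of $A$ as a map from the space with unit ball $X$ to $Y$. Let $Y'$ be $\mathbb R^n\times\mathbb R^m$ with unit ball $X\times\mathbb U$. The map $L(x',u)=x'-Bu$ sends the unit ball of $Y'$ onto that of $Y$.

Suppose that $R$ is a linear right inverse of $L$, and write $RAx=(x',Kx)$. Then $x'=(A+BK)x$, so $\lambda_{\rm lin}\le\|R\|\lambda^\star$. We construct two right inverses.

The adjoint $L^*$ embeds $Y^*$ isometrically. By Theorem 1, it has a left inverse of norm at most $\sqrt n$. The adjoint of this left inverse is a right inverse of $L$ with the same norm.

The kernel of $L$ has dimension $m$, so it is the range of a projection $\Pi$ of norm at most $\sqrt m$. The rule $R(Lz)=z-\Pi z$ defines a right inverse of norm at most $1+\sqrt m$. This proves the first part.

### 3.2 Signed Sampling

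Fix $\varepsilon$. Consider an instance of $k$-Clique with $k\ge3$, no loops and at least one edge. Choose an even integer $t\ge(k+2)/\varepsilon$. For an integer $h$, put
$$
J=2^h,\qquad d=J^t,\qquad \ell=64\log d,\qquad M=\ell k^t,\qquad N=2^{M\ell/32}. \tag{3}
$$
For fixed $k$ and $t$, we have $M=\Theta(h)$ and $\log N=\Theta(h^2)$.

We write $a\lesssim b$ if $a/b$ is bounded by a polynomial in $h$ that depends only on $k$ and $t$. "With high probability" means with probability tending to one as $h\to\infty$. All estimates below are effective and uniform in the graph, so they hold once $h$ exceeds a computable threshold $h_0(k,t)$.

Take the least $h\ge h_0$ for which $N$ is at least the number of vertices. Add isolated vertices so that the vertex set becomes $[N]$. Then $N$ is bounded either by a computable function of $k$ or by the fourth power of the original number of vertices.

**Blocks and probes.** A *block* is an element of $[\ell]\times[k]^t$, so there are $M$ blocks. A *probe* is a matrix $S\in[k]^{t\times\ell}$. It selects the $\ell$ blocks $(g,\text{column }g\text{ of }S)$ for $g\in[\ell]$. Let $\nu$ be the uniform distribution on probes.

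Given a coloring of the blocks by $\{0,\dots,M\}$ and a color $\gamma\in[M]$, consider the set of probes that select no block of color $0$ and whose most frequent color is $\gamma$. Ties go to the smaller color. Let $\mathcal F$ be the family of all sets obtained in this way. Then
$$
|\mathcal F|\le(M+1)^{M+1}=2^{O(h\log h)} .
$$
The family is closed under requiring that all selected blocks lie in a given set, because the other blocks can be recolored with $0$. Call $F\in\mathcal F$ *thin* if $\nu(F)\le d^{-8}$.

**Views.** Draw independent uniform words $s_{r,\alpha}\in[k]^\ell$ for $r\in[t]$ and $\alpha\in[J]$. The *view* $V_{r,\alpha}$ is the set of probes whose row $r$ equals $s_{r,\alpha}$. Equivalently, it consists of the probes that select only blocks $(g,z)$ with $z_r=s_{r,\alpha}(g)$. There are $M/k$ such blocks. In particular, $\mathcal F$ is closed under intersection with views.

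For $R\subseteq[t]$, let $\nu_R$ be the distribution with independent rows in which row $r$ is $s_{r,\alpha}$ for a uniform $\alpha\in[J]$ if $r\in R$, and is uniform on $[k]^\ell$ otherwise. Define
$$
\omega=\sum_{R\ne\emptyset}(-1)^{|R|+1}\nu_R,\qquad \pi=2^{-t}\sum_{R\ne\emptyset}\nu_R .
$$
The signed measure $\omega$ has total mass one and satisfies $|\omega|\le2^t\pi$. The measure $\pi$ has mass at most one, and its support $\Omega$ is the union of the views.

Although there are only $tJ$ views, $\omega$ approximates $\nu$ with an error of roughly $J^{-t/2}$.

**Lemma 1.** *With high probability, the following statements hold.*

1. *Every $F\in\mathcal F$ satisfies $|\omega(F)-\nu(F)|\lesssim d^{-1/2}$.*
2. *For every thin $F\in\mathcal F$, there is a set $F'$ with $\pi(F')\le1/d$ such that $\mathbf 1_F-\mathbf 1_{F'}$ is a sum of at most $h^{2t}$ terms $\pm\mathbf 1_{F''}$. Each $F''$ belongs to $\mathcal F$ and is contained in a view.*

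*Proof.* Let $\Delta_r$ be the uniform distribution on $[k]^\ell$ minus the empirical distribution of $s_{r,1},\dots,s_{r,J}$. Then
$$
\nu-\omega=\Delta_1\otimes\dots\otimes\Delta_t .
$$
Put $f_0=\mathbf 1_F$, and obtain $f_r$ by integrating row $r$ of $f_{r-1}$ against $\Delta_r$. Condition on the words of the earlier rows. At each argument, Hoeffding's inequality gives
$$
|f_r|\le h\sqrt{2/J}\;\|f_{r-1}\|_\infty
$$
except with probability $2e^{-h^2}$. There are at most $t|\mathcal F|k^{t\ell}=2^{O(h\log h)}$ choices of $r$, $F$ and the argument. Hence, with high probability, $|f_t|\le(2h^2)^{t/2}d^{-1/2}$ for all $F$. This proves the first statement.

For the second, call a nonempty set of indices $(r,\alpha)$ with distinct rows $r$ a *pattern*. Its distribution fixes these rows to the words $s_{r,\alpha}$ and leaves the other rows uniform. There are at most $(J+1)^t\le d^2$ patterns, and $\pi$ is a mixture of their distributions with total weight at most one.

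Fix a thin set $F$. Call a pattern *heavy* if its distribution gives $F$ probability greater than $1/d$. The expectation of that probability over the words is $\nu(F)$. By Markov's inequality, a given pattern is therefore heavy with probability at most $d^{-7}$. Disjoint patterns involve independent words, so the probability that $h^2$ pairwise disjoint patterns are heavy is at most $(d^2d^{-7})^{h^2}$. With high probability, this occurs for no thin $F$.

Now take a maximal family of disjoint heavy patterns. Let $\mathcal V_r$ be the set of distinct views that it uses in row $r$. These views are pairwise disjoint, and $|\mathcal V_r|<h^2$. Remove all the views in $\mathcal V_1,\dots,\mathcal V_t$ from $F$ to obtain $F'$. Then
$$
\mathbf 1_{F'}=\mathbf 1_F\prod_{r=1}^t\Big(1-\sum_{V\in\mathcal V_r}\mathbf 1_V\Big),
$$
and expanding the product gives the required sum. Every heavy pattern shares an index with the maximal family, so it gives $F'$ probability zero. Every other pattern gives $F'$ probability at most $1/d$. Thus $\pi(F')\le1/d$. ∎

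### 3.3 Encoding Vertices

For every block $\beta$ and vertex $x\in[N]$, draw an independent uniform label $c_\beta(x)\in\{0,1\}^\ell$. A *symbol* is a pair consisting of a block and a label. The symbols of $x$ are the $M$ pairs $(\beta,c_\beta(x))$.

The next lemma uses a standard expansion and closure argument.

**Lemma 2.** *With high probability, the following holds for every set $\Lambda$ of at most $d^2$ vertices. One can assign an owner in $[N]$ to some of the symbols so that*

1. *every symbol of a vertex in $\Lambda$ has an owner, and*
2. *for every $x\in[N]$, at most $M/4$ symbols of $x$ have an owner different from $x$.*

*Proof.* We first show that any $s\le2d^2$ vertices have at least $7Ms/8$ distinct symbols. Reveal their $Ms$ labels one at a time. Each repeats an earlier symbol with conditional probability at most $s2^{-\ell}$. Since $2^\ell=d^{64}$, the probability of at least $Ms/8$ repetitions is at most
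$$
2^{Ms}\,(s2^{-\ell})^{Ms/8}\le2^{-M\ell s/16}=N^{-2s}.
$$
A union bound over all sets and all sizes $s$ proves the claim.

Start from $\Lambda$. Repeatedly add a vertex if more than $M/4$ of its symbols already occur in the current set. After $|\Lambda|$ additions, the resulting $2|\Lambda|$ vertices would have fewer than $7M|\Lambda|/4$ symbols, contradicting the claim. Hence the process stops at a set $\Lambda'$ of at most $2d^2$ vertices.

Apply Hall's theorem to $7M/8$ copies of each vertex of $\Lambda'$. It assigns to each such vertex $7M/8$ of its own symbols, with no symbol assigned twice. Give the remaining symbols of vertices in $\Lambda'$ arbitrary owners, and leave all other symbols unowned. The second property holds inside $\Lambda'$ by this assignment, and outside $\Lambda'$ by the stopping rule. ∎

Fix words and labels for which Lemmas 1 and 2 hold.

Let $\mathcal H$ be the space of real functions of $(S,\sigma)$, where $S\in\Omega$ and $\sigma$ assigns a label to each block selected by $S$. Its inner product is
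$$
\langle y,y'\rangle=\sum_{S\in\Omega}\pi(S)\sum_\sigma y(S,\sigma)\,y'(S,\sigma).
$$
For a vertex $x$, let $\phi(x)\in\mathcal H$ equal one where $\sigma$ consists of the labels of $x$, and zero elsewhere. Put $\psi(x)=(\omega/\pi)\,\phi(x)$. Then
$$
\|\phi(x)\|\le1,\qquad\|\psi(x)\|\le2^t,\qquad\langle\psi(x),\phi(x)\rangle=1. \tag{4}
$$

Partition $\Omega$ into sets $\Omega_1,\dots,\Omega_{tJ}$, each contained in a view. We use two kinds of vectors.

- A *piece* is a vector $\mathbf 1_{F\cap\Omega_\alpha}\phi(x)$ with $F\in\mathcal F$.
- A *decoy* is a vector $\mathbf 1_F\,\phi(x)$, where $F\in\mathcal F$ is contained in a view.

Each depends on $x$ only through the labels of $M/k$ blocks. Thus the number of vectors of each kind is at most
$$
tJ\,|\mathcal F|\,2^{M\ell/k}\le N^{33/k}. \tag{5}
$$

**Lemma 3.** *Every vertex $x$ and every decoy $z$ satisfy $|\langle\psi(x),z\rangle|\lesssim d^{-1/2}$.*

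*Proof.* Write $z=\mathbf 1_F\phi(x')$. The inner product equals $\omega(\tilde F)$, where $\tilde F$ consists of the probes in $F$ that select only blocks on which $x$ and $x'$ have equal labels. This set belongs to $\mathcal F$. It is contained in a view, so $\nu(\tilde F)\le k^{-\ell}\le1/d$. Now apply Lemma 1. ∎

Given owners as in Lemma 2, we *decode* a coordinate $(S,\sigma)$ as follows. If one of its $\ell$ symbols is unowned, the coordinate is undecoded. Otherwise, it decodes to the most frequent owner, with ties going to the smaller vertex. Let $\Pi_{x'}$ be the projection onto the coordinates that decode to $x'$.

**Lemma 4.** *For each vertex $x$, the vector $\Pi_{x'}\phi(x)$ is nonzero for at most $M$ vertices $x'$. It equals $\mathbf 1_F\phi(x)$ for some $F\in\mathcal F$, and $F$ can be chosen thin if $x'\ne x$.*

*Proof.* The symbols of $x$ have at most $M$ distinct owners. Number these owners in increasing order. Color each block by the number of the owner of the corresponding symbol of $x$, or by $0$ if that symbol is unowned. If $x'$ is one of these owners, let $F$ be the set defined by this coloring and the color of $x'$. Otherwise, take $F=\emptyset$.

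Suppose that $x'\ne x$. At least half of the blocks selected by any probe in $F$ then have an owner different from $x$. By Lemma 2, there are at most $M/4$ such blocks. For a uniform probe, the number selected is a sum of $\ell$ independent indicators with total mean at most $\ell/4$. Hoeffding's inequality gives $\nu(F)\le e^{-\ell/8}\le d^{-8}$. ∎

### 3.4 Encoding Cliques

We now work in $\mathcal H^{\otimes k}$. Let $\mathcal D$ be the set of tensors $z_1\otimes\dots\otimes z_k$ in which one factor is a decoy and all other factors are pieces.

For a pair $e=(i,j)$ with $1\le i<j\le k$, let $\mathcal C_e$ be the set of tensors $z_1\otimes\dots\otimes z_k$ such that

- $z_i=\phi(x_i)$ and $z_j=\phi(x_j)$ for adjacent vertices $x_i$ and $x_j$, and
- every other factor has the form $z_l=\mathbf 1_{\Omega_{\alpha_l}}\phi(x_l)$.

By (5), we have $|\mathcal D|\le kN^{33}$ and $|\mathcal C_e|\le N^{35}$. These exponents do not depend on $k$.

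For a coefficient vector $a=(a_{e,z})$, indexed by the pairs $e$ and the tensors $z\in\mathcal C_e$, put $y_e=\sum_z a_{e,z}z$. With $e_0=(1,2)$, define linear maps $W$ and $E$ by
$$
Wa=y_{e_0},\qquad Ea=(y_e-y_{e_0})_e .
$$
The columns of $W$ have norm at most one, and those of $E$ have norm at most $k$.

**Lemma 5.**

1. *If $w_1,\dots,w_k$ form a clique, then some $a$ with $\|a\|_1\lesssim J^{k-2}$ satisfies $Ea=0$ and $Wa=\phi(w_1)\otimes\dots\otimes\phi(w_k)$.*
2. *If there is no $k$-clique, then every $a$ with $\|a\|_1\le1$ admits a decomposition*
$$
Wa=\theta z+\rho,\qquad z\in\operatorname{aconv}\mathcal D,\qquad\|\rho\|\lesssim\|Ea\|+d^{-1/2},
$$
*where $\theta=M^kh^{2t}tJ\lesssim J$.*

*Proof.* For the first statement, fix $e=(i,j)$ and split every factor outside positions $i$ and $j$ along the partition of $\Omega$. This writes the tensor as a sum of $(tJ)^{k-2}$ elements of $\mathcal C_e$. Doing so for every $e$ defines $a$.

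For the second statement, put $y=Wa$. We proceed in three steps.

*Step 1: the undecoded part of $y$ is small.* Each $z\in\mathcal C_{e_0}$ is obtained from a tensor $\phi(x_1(z))\otimes\dots\otimes\phi(x_k(z))$ by setting some coordinates to zero. Fix such vertices $x_i(z)$ for each $z$.

Call a symbol *popular at position $i$* if the tensors $z$ for which it is a symbol of $x_i(z)$ have total weight $\sum|a_{e_0,z}|\ge1/d$. For each position and block, at most $d$ symbols are popular. For every popular symbol, choose one vertex that has it. This gives a set $\Lambda$ of at most $kMd\le d^2$ vertices. Take owners for $\Lambda$ from Lemma 2.

A coordinate of $\mathcal H^{\otimes k}$ has $k$ components $(S_i,\sigma_i)$. Let $y^\perp$ be the restriction of $y$ to the coordinates with an undecoded component. Such a component contains a symbol that is not popular, so every entry of $y^\perp$ has absolute value less than $1/d$. For fixed $S_1,\dots,S_k$, the absolute values of the entries of $y$ sum to at most one. Since $\pi$ has mass at most one,
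$$
\|y^\perp\|^2\le1/d .
$$

*Step 2: every decoded coordinate violates a pair.* Each remaining coordinate decodes to a tuple $(x_1',\dots,x_k')$. This tuple is not a clique. Assign the coordinate to the first pair $e=(i,j)$ for which $x_i'$ and $x_j'$ are not adjacent. Let $\Pi^e$ be the projection onto the coordinates assigned to $e$. Then
$$
y=y^\perp+\sum_e\Pi^e(y-y_e)+\sum_e\Pi^ey_e . \tag{6}
$$
The projections $\Pi^e$ have orthogonal ranges, so the middle sum has norm at most $\|Ea\|$.

*Step 3: violated pairs produce decoys.* Let $z=z_1\otimes\dots\otimes z_k\in\mathcal C_e$, with adjacent vertices $x_i,x_j$ as in the definition. By Lemma 4, $\Pi^ez$ is a sum of at most $M^k$ tensors
$$
\Pi_{x_1'}z_1\otimes\dots\otimes\Pi_{x_k'}z_k
$$
in which $x_i'$ and $x_j'$ are not adjacent. Hence $x_i'\ne x_i$ or $x_j'\ne x_j$. By symmetry, assume the former.

Factor $i$ is then $\mathbf 1_F\phi(x_i)$ for a thin set $F$. By Lemma 1, it is a signed sum of at most $h^{2t}$ decoys, plus a vector of norm at most $d^{-1/2}$. Factor $j$ is a sum of $tJ$ pieces, and every other factor is a piece. All factors have norm at most one. Consequently, $\Pi^ez$ is within distance $M^kd^{-1/2}$ of $\theta\operatorname{aconv}\mathcal D$.

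Since $\|a\|_1\le1$, the same holds for the last sum in (6). Combining the three steps proves the lemma. ∎

### 3.5 Hardness

It remains to reduce the dimension and to construct the control problem.

**Rational coordinates.** Every weight $\pi(S)$ is an integer multiple of $1/D$, where $D=(2Jk^\ell)^t$. Both $D$ and $d$ are perfect squares because $t$ is even. Repeat each coordinate $(S,\sigma)$ exactly $D\pi(S)$ times and divide by $\sqrt D$. This is a rational isometric embedding of $\mathcal H$ into a standard Euclidean space of dimension at most $D2^{\ell^2}\le N^{33/k}$. We use these coordinates from now on.

**The polytopes.** Draw independent matrices $\Gamma$ and $\Gamma'$ as in Theorem 2, each with $d$ rows, acting on the target spaces of $W$ and $E$, respectively. Define
$$
P=\left\{p\in\mathbb R^d:\ \|p\|_\infty\le d^{-1/2},\ \ |\langle p,\Gamma z\rangle|\le d^{-1/2}\ \text{ for all }z\in\mathcal D\right\},
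$$
$$
Z=\left\{(v,\xi)\in\mathbb R^{2d}:\ \|(\Gamma W)^\top v+(\Gamma'E)^\top\xi\|_\infty\le1,\ \ \|v\|_\infty\le d,\ \ \|\xi\|_\infty\le d\right\}.
$$
Both are symmetric H-polytopes. Let $Q$ be the projection of $Z$ onto its first component, and let $\mu$ be the least number with $P\subseteq\mu Q$. By linear programming duality, the norm with unit ball $Q$ is
$$
\|v\|_Q=\max\left\{\frac{\|v\|_\infty}{d},\ \ \max_{\|a\|_1+d\|\Gamma'Ea\|_1\le1}\langle v,\Gamma Wa\rangle\right\}. \tag{7}
$$

**Lemma 6.** *With high probability, $\mu\le J^2d^{-1/2}$ if the graph has no $k$-clique, and $\mu>J^{1-k}$ if it has one.*

*Proof.* Let $T$ consist of $\mathcal D$ and the columns of $W$. If there is a clique $w_1,\dots,w_k$, fix one and add to $T$ the vectors
$$
\Phi=\phi(w_1)\otimes\dots\otimes\phi(w_k),\qquad\Psi=2^{-tk}\,\psi(w_1)\otimes\dots\otimes\psi(w_k).
$$
These two vectors are used only in the analysis. Let $T'$ consist of the columns of $E/k$. Both sets contain $N^{O(1)}$ vectors of norm at most one.

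Put $\delta=d^{-1/2}\log N\lesssim d^{-1/2}$. By Theorem 2 and Markov's inequality, with high probability $\Gamma$ changes norms on $\operatorname{aconv}T$ by at most $\delta$, and $\Gamma'$ does the same on $\operatorname{aconv}T'$.

*Suppose that there is no clique.* Let $p\in P$, so that $\|p\|\le1$, and let $a$ be feasible in (7). Then
$$
\|Ea\|\le\|\Gamma'Ea\|+k\delta\le1/d+k\delta\lesssim d^{-1/2}.
$$
Lemma 5 gives $Wa=\theta z+\rho$ with $z\in\operatorname{aconv}\mathcal D$ and $\|\rho\|\lesssim d^{-1/2}$. Moreover, $\rho=Wa-\theta z$ lies in $(1+\theta)\operatorname{aconv}T$. Therefore
$$
\langle p,\Gamma Wa\rangle\le\theta d^{-1/2}+\|\rho\|+(1+\theta)\delta\lesssim Jd^{-1/2}.
$$
The first term in (7) is at most $d^{-3/2}$. Hence $\mu\lesssim Jd^{-1/2}$.

*Suppose that there is a clique.* Every $z\in\mathcal D$ has a decoy factor, so (4) and Lemma 3 give $|\langle\Psi,z\rangle|\lesssim d^{-1/2}$. By (1), we also have $|\langle\Gamma\Psi,\Gamma z\rangle|\lesssim d^{-1/2}$. Hoeffding's inequality gives $\|\Gamma\Psi\|_\infty\le hd^{-1/2}$, except with probability $2de^{-h^2/2}$. Thus $\Gamma\Psi/\kappa\in P$ for some $0<\kappa\lesssim1$.

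By (1) and (4),
$$
\langle\Gamma\Psi,\Gamma\Phi\rangle\ge2^{-tk}-6\delta\ge2^{-tk-1}.
$$
Normalize the vector $a$ from the first part of Lemma 5 and insert it into (7). This gives $\mu\gtrsim J^{2-k}$.

For $h\ge h_0$, the hidden polynomial factors are smaller than $J=2^h$. Both claims follow. ∎

**The control problem.** For a rational number $0<\gamma\le1$, consider System (2) with
$$
X=\eta\,(P\times\gamma Z),\qquad\eta=\frac1{2d^2},\qquad\mathbb U=[-1,1]^m. \tag{8}
$$
The successor of $(p,v,\xi)$ is $(u_1,p,u_2)$. It can be placed in $\lambda X$ exactly when $p\in\lambda\eta\gamma Q$. Any input that does so satisfies $\|u\|_1\le\lambda$, and hence lies in $\lambda\mathbb U$. Since $p$ ranges over $\eta P$,
$$
\lambda^\star=\mu/\gamma. \tag{9}
$$

Choose $\gamma=J^{1-k}$. If the graph has a $k$-clique, Lemma 6 gives $\lambda^\star>1$. If it has none, then $t\ge(k+2)/\varepsilon$ and $n=3d$ give
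$$
\lambda^\star\le J^{k+1}d^{-1/2}\le J^{-1}d^{-1/2+\varepsilon}\le n^{-1/2+\varepsilon}.
$$

**Running time.** The pieces and decoys can be listed by running through all vertices and removing duplicates. Their tensor products and all matrices above can then be computed in time $N^{O(1)}$, with an absolute exponent. By (3), the number of inequalities is $2^{O(k^t(\log d)^2)}$, which is at most $2^{(\log n)^3}$ for $h\ge h_0$.

The construction succeeds with high probability. A polynomial-time algorithm that distinguishes the two cases would therefore decide $k$-Clique with bounded error, in time $f(k)$ times a fixed polynomial in the size of the original graph. This contradicts Assumption 1 and completes the proof of Theorem 3. ∎

**Remark 1.** The argument for (9) uses only that $\mathbb U$ contains the unit 1-norm ball. The lower bound therefore also holds when $\mathbb U$ is that ball in V-representation, or when the inputs are unconstrained.

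**Remark 2.** Since $m=2n/3$, the exponent $1/2$ is optimal under Assumption 1 whether the approximation factor is measured in states, in inputs, or in their sum.

## 4. Practical Implication

Let $C(X)$ be the maximal control invariant subset of $X$. Villanueva and Houska [1] show that computing $C(X)$ exactly is coNP-hard for output representations that permit an efficient equality test. Our construction shows that even a coarse estimate of its size is hard. The statement does not involve an output representation.

**Corollary 1.** *Let $0<\varepsilon<1/2$, and let Assumption 1 hold. For controllable systems with symmetric H-polytopes $X$ and $\mathbb U$, no bounded-error randomized polynomial-time algorithm distinguishes*
$$
C(X)=X\qquad\text{from}\qquad n^{-1/2+\varepsilon}X\not\subseteq C(X).
$$

### 4.1 Proof of Corollary 1

Use (8) with $\gamma=J^2d^{-1/2}$. If the graph has no $k$-clique, Lemma 6 and (9) give $\lambda^\star\le1$. Hence $C(X)=X$.

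If the graph has a $k$-clique, then $\mu/\gamma>n^{1/2-\varepsilon}$. Thus some $p\in\eta P$ satisfies $n^{-1/2+\varepsilon}p\notin\eta\gamma Q$. The state $n^{-1/2+\varepsilon}(p,0,0)$ belongs to $n^{-1/2+\varepsilon}X$ but has no successor in $X$, so it lies outside $C(X)$. An algorithm that distinguishes the two cases would again contradict Assumption 1. ∎

## 5. Conclusion

For symmetric H-polytopes with symmetric H-polytopic input constraints, one linear program verifies control invariance whenever there is a margin of $\sqrt n$. Unless $k$-Clique has a randomized fixed-parameter algorithm, no polynomial-time method reduces this margin to $n^{1/2-\varepsilon}$. This includes every polynomial-time test based on nonlinear feedback laws or semidefinite relaxations.

The lower bound is a worst-case statement, and its instances have quasi-polynomially many facets. We leave open whether the same exponent is forced for polytopes with polynomially many facets, and whether it follows from $\mathrm P\ne\mathrm{NP}$ alone.
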